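# When Is the Extrema Quadratic Variation Optimal? A Sharp Bound for Scalar Fast Dynamics with Inexact Time Stamps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Manikas and Papavasiliou estimate the diffusion coefficient of a homogenized equation by summing the squared increments of the slow process between its local extrema. We determine how far this estimator can be improved when the time stamps carry worst-case errors of size $\epsilon^\alpha$, where $0\le\alpha<2$ and $\epsilon^2$ is the fast time scale. We assume that the fast process is a stationary scalar diffusion, that the coefficients have power-law tails, and that the slow velocity vanishes at a single point. For dense observations, we prove that the $L_2$-error is of order $\epsilon$ and we find the exact local minimax constant over all estimators. In symmetric systems, the extrema estimator attains this constant if and only if the solution of the Poisson equation is unbounded. It is optimal in the Ornstein–Uhlenbeck model, with constant $(8+4\log2)\sigma^4$, whereas exact time stamps allow $8\sigma^4$. We also construct systems in which its local risk can be reduced by a factor arbitrarily close to two.

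## 1. Introduction

A particle whose velocity relaxes quickly looks like a Brownian motion on long time scales, although its path is differentiable. Its effective diffusion coefficient therefore cannot be read from the quadratic variation of densely sampled data. The same difficulty arises whenever a homogenized equation is fitted to observations of a multiscale system.

Pavliotis and Stuart [14] address it by subsampling, at a rate that depends on the scale separation $\epsilon$. Papavasiliou [13] proposed the total $p$-variation as a way to avoid this choice. More recently, Alonso-Martin [1] has studied subsampling for fractional fast dynamics, and Lindner, Schmeißer, Trolldenier and Wegener [10] have used the lengths of monotone runs to select the rate.

Manikas and Papavasiliou [11] subsample at the local extrema of the slow process. They study the mean of the resulting Extrema Quadratic Variation (ExtQV), and their simulations indicate an $L_2$-error of order $\epsilon$. They give no proof of this rate and no lower bound. Their estimator ignores the observation times and all values between the extrema, so one might expect it to waste a good deal of information.

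We show that in many systems it wastes none, once the time stamps are slightly unreliable. We work with scalar fast dynamics, power-law tails and a single sign change of the velocity (Assumption 2.1). Timing errors may depend on the path and have size at most $\epsilon^\alpha$, for a fixed $\alpha<2$. They can thus be only slightly larger than the relaxation time $\epsilon^2$. Theorem 4.1 gives the exact local minimax risk. It differs from the risk of the ExtQV by two terms. The first measures asymmetry, and the second vanishes exactly when the solution of the Poisson equation is unbounded. For a particle with symmetric friction of order $|y|^q$, the ExtQV is optimal in this sense if and only if $q\le2$.

Several ingredients are classical. Efficiency for ergodic diffusions with an exact clock is treated in [9]. The link between efficiency of empirical estimators and completeness of a family of distributions is familiar from mixture models [2]. Strong approximation was used to compare experiments by Nussbaum [12]. Our completeness argument rests on Krein's theory of strings [7, 8] and the Blaschke-product proof of Müntz's theorem. It is related to Borg's work on squared eigenfunctions [3], but it also covers continuous spectrum.

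Section 2 defines the model and the risk, and computes the error of the ExtQV. Section 3 treats the Ornstein–Uhlenbeck model. Section 4 proves the main theorem. Section 5 contains examples and a comparison with the simulations in [11].

## 2. Setting

On the time interval $[0,1]$, consider the scalar equations

$$
dx^\epsilon_t=\frac1\epsilon f(y^\epsilon_t)\,dt,\qquad
dy^\epsilon_t=\frac1{\epsilon^2}g(y^\epsilon_t)\,dt+\frac1\epsilon\beta(y^\epsilon_t)\,dW_t,\qquad x_0^\epsilon=0. \tag{1}
$$

Put $a=\beta^2/2$ and $\mathcal L=a\partial^2+g\partial$. Let $\rho$ be the invariant density and $(\cdot,\cdot)$ the inner product of $L^2(\rho)$.

**Assumption 2.1.**

1. The functions $f,g,\beta$ are smooth, and $\beta$ lies between two positive constants.
2. $yf(y)>0$ for $y\ne0$.
3. For some $p,q\ge0$, we have $|f(y)|\asymp|y|^p$ and $-g(y)\operatorname{sgn}y\asymp|y|^q$ as $|y|\to\infty$.
4. The fast process is stationary, and $(f,1)=0$.

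We call the system *symmetric* if $f,g$ are odd and $\beta$ is even.

Write $N=\epsilon^{-2}$ and $Y_t=y^\epsilon_{t/N}$. The scale function of $Y$ is $s(y)=\int_0^y(a\rho)^{-1}$. With respect to $\rho$, the Green operator $G$ of $Y$ killed at zero has kernel

$$G(y,y')=\big(|s(y)|\wedge|s(y')|\big)\mathbf 1_{\{yy'>0\}}.$$

For $y>0$ we have $(Gk)'=(a\rho)^{-1}\int_y^\infty k\rho$, and similarly for $y<0$. Hence $G$ preserves polynomial growth. By centering, $\Phi=Gf$ solves the Poisson equation $-\mathcal L\Phi=f$ on $\mathbb R$. The homogenized diffusion coefficient is $\sigma^2=2(f,\Phi)$. The formula for $(Gf)'$ gives $\Phi'\asymp|y|^{p-q}$ at infinity, so

$$\Phi\text{ is unbounded}\iff p\ge q-1. \tag{2}$$

A *run* of a path is a maximal interval on which it is monotone. The ExtQV $D_n(x)$ is the sum of the squared increments over the runs of the linear interpolation of $(x_{i/n})_{i\le n}$, with zero increments ignored. We write $D(x)$ for the same sum over the runs of $x$ itself.

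We compare estimators on small perturbations of a fixed system. Let

$$\mathcal H=\{h\in C_c^\infty(\mathbb R\setminus\{0\}):(f,h)=0\}.$$

For $h\in\mathcal H$, real $\theta,u$ and $c=1+\epsilon u$, replace $(f,g,\beta)$ by

$$\Big(cf,\ \ c\Big(g+a\frac{\epsilon\theta h'}{1+\epsilon\theta h}\Big),\ \ \sqrt c\,\beta\Big). \tag{3}$$

For small $\epsilon$ this system satisfies Assumption 2.1, with invariant density proportional to $(1+\epsilon\theta h)\rho$. Denote its homogenized coefficient by $\sigma^2_{\theta,u}$.

**Definition 2.2.** A *clock of accuracy* $\epsilon^\alpha$ is a random increasing homeomorphism $\kappa$ of $[0,1]$ with $\sup_t|\kappa(t)-t|\le\epsilon^\alpha$. It may depend on the system and on its path. The *local risk* of a family of estimators $S=(S_\epsilon)$ is

$$
\mathcal R_\alpha(S)=\sup_{h\in\mathcal H,\ r>0}\ \liminf_{\epsilon\to0}\ \sup_{|\theta|,|u|\le r}\ \sup_\kappa\
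\mathbb E\Big[r\wedge\epsilon^{-2}\big(S_\epsilon(x^\epsilon\circ\kappa)-\sigma^2_{\theta,u}\big)^2\Big],
$$

where $x^\epsilon$ has coefficients (3) and $\kappa$ ranges over these clocks.

An estimator may use $\epsilon$, the unperturbed coefficients and the whole observed path. A lower bound on $\mathcal R_\alpha$ therefore also holds for discrete samples of any size.

We will describe $Y$ by its excursions from zero. Normalize local times with respect to $\rho$, and let $\mathbf n$ be the Itô measure. An excursion $e$ has duration $\zeta$, area $z=\int_0^\zeta f(e_t)\,dt$ and local times $\ell^y$. Almost surely, every zero of $Y$ is a limit of times at which $Y$ is positive, and of times at which it is negative. Thus the runs of $x^\epsilon$ correspond to the excursions of $Y$, and a complete run has increment $\epsilon z$.

We recall Bismut's description of $\mathbf n$ [16, Section 3]. In stationarity, the excursion straddling a fixed time, with that time marked, has law $\mathbf n(de)\,dt$. Given the marked value $y$, its two halves are independent copies of $Y$ run from $y$ to zero. Writing $H_y,H_y'$ for their areas, we get

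$$\mathbf n\big(\ell^y\phi(z)\big)=\mathbb E\,\phi(H_y+H_y'),\qquad y\neq0. \tag{4}$$

The Markov property then gives Kac's moment formula

$$\mathbf n(\ell^{y_1}\cdots\ell^{y_k})=\sum_{\pi\in\mathfrak S_k}\prod_{i<k}G(y_{\pi(i)},y_{\pi(i+1)}). \tag{5}$$

In particular, $z$ and $\zeta$ have finite moments of every positive integer order, with $\mathbf n(\zeta)=1$, $\mathbf n(z)=0$ and $\mathbf n(z^2)=\sigma^2$.

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mathbf n)$, and set

$$\eta=z^2-\sigma^2\zeta,\qquad V=\|\eta\|^2,\qquad\gamma=\langle\eta,z\rangle.$$

For a symmetric system, $\gamma=0$. Formula (5) gives

$$V=24\big(f\Phi,G(f\Phi)\big)-8\sigma^2\big(1,G(f\Phi)\big)-4\sigma^2(\Phi,\Phi)+2\sigma^4(1,G1). \tag{6}$$

**Proposition 2.3.** *Under Assumption 2.1, for every clock, $D_n(x^\epsilon\circ\kappa)\to D(x^\epsilon)$ almost surely and in $L_2$ as $n\to\infty$. Moreover,*

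$$\big(\mathbb E(D(x^\epsilon)-\sigma^2)^2\big)^{1/2}=\epsilon\sqrt V+O(\epsilon^2).$$

*Proof.* Let $x_n$ interpolate $x^\epsilon$ at the points $\kappa(i/n)$. Then $\dot x_n\to\dot x^\epsilon$ uniformly, and

$$D_n(x^\epsilon\circ\kappa)=\iint\dot x_n(t)\dot x_n(t')\,\mathbf 1\{t,t'\text{ lie in one run of }x_n\}\,dt\,dt'.$$

Suppose that $\dot x^\epsilon$ is nonzero at $t$ and $t'$. Between these times it either has no zero or takes both signs, so the indicator converges to the one for $x^\epsilon$. Bounded convergence gives the almost sure limit. Domination by $(\int|\dot x^\epsilon|)^2$ gives the limit in $L_2$.

The sum of $\eta$ over the excursions up to local time $l$ is a centered Lévy process $\mathsf M_l$ with variance $Vl$. The local time $l_N$ at zero accumulated by time $N$ is a stopping time for the excursion filtration. By stationarity $\mathbb E\,l_N=N$, so $\mathbb E\,\mathsf M_{l_N}^2=VN$. The difference $N(D-\sigma^2)-\mathsf M_{l_N}$ involves only the excursions straddling $0$ and $N$. These have law $\zeta\mathbf n$, so the difference is bounded in $L_2$. ∎

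Next we record the effect of the perturbation (3). Let $P_\theta$ be the law of the stationary diffusion with noise coefficient $\beta$ and invariant density $\rho_\theta\propto(1+\theta h)\rho$. The perturbed slow path is

$$x^\epsilon_t=\epsilon\int_0^{cNt}f(Y_{t'})\,dt'\qquad\text{under }P_{\epsilon\theta}. \tag{7}$$

For $h\in C_c^\infty(\mathbb R\setminus\{0\})$, put $\xi_h=-\frac12\int_0^\zeta\mathcal Lh(e_t)\,dt$. Since $G\mathcal Lh=-h$, formula (5) gives

$$\mathbf n(\xi_h)=0,\qquad\langle\xi_h,z\rangle=(f,h),\qquad\|\xi_h\|^2=\tfrac12(a,h'^2). \tag{8}$$

**Lemma 2.4.** *For $h\in\mathcal H$ and bounded $\theta,u$,*

$$\sigma^2_{\theta,u}=\sigma^2+\epsilon\big(\theta\langle\eta,\xi_h\rangle+\sigma^2u\big)+O(\epsilon^2), \tag{9}$$

*where $\langle\eta,\xi_h\rangle=(h,\,4f\Phi-2a\Phi'^2-\sigma^2)$. Under $P_0$, the log-likelihood ratio of $P_{\epsilon\theta}$ on $[0,cN]$ equals*

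$$-\frac{\epsilon\theta}2\int_0^{cN}\mathcal Lh(Y_t)\,dt-\frac{\theta^2}2\|\xi_h\|^2+o_P(1).$$

*Proof.* The coefficient associated with $P_\theta$ is $2\int(a\rho_\theta)^{-1}(\int_y^\infty f\rho_\theta)^2\,dy$. Its derivative at zero is $(h,4f\Phi-2a\Phi'^2-\sigma^2)$. This equals $\langle\eta,\xi_h\rangle$, because (5) gives

$$\langle\zeta,\xi_h\rangle=(h,1),\qquad\langle z^2,\xi_h\rangle=\big(h,\,2f\Phi-\mathcal L(\Phi^2)\big).$$

With $k=\sqrt{1+\theta h}$, Girsanov's theorem gives the likelihood ratio on $[0,t]$ as

$$\frac{k(Y_0)k(Y_t)}{1+\theta(h,1)}\exp\Big(-\int_0^t\frac{\mathcal Lk}{k}(Y_{t'})\,dt'\Big). \tag{10}$$

Expand in $\theta$ and apply the ergodic theorem to the second-order term. ∎

## 3. A toy example

Take $f(y)=y$, $g(y)=-y$ and $\beta=\sqrt2$, so that $\sigma^2=2$. Up to a rescaling of $x$ and $y$, this is the Ornstein–Uhlenbeck model of [11, Section 3].

**Theorem 3.1.** *In this model $V=(8+4\log2)\sigma^4$. For $0\le\alpha<2$ and every family of estimators $S$,*

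$$\mathcal R_\alpha(S)\ge\mathcal R_\alpha(D)=(8+4\log2)\sigma^4.$$

*If only the identity clock is allowed, there is an estimator with local risk $8\sigma^4$.*

*Proof.* Here $\Phi=y$ and $G(y^2)=y^2/2+G1$. By reflection, the stationary process avoids zero on $[0,t]$ with probability

$$\mathbb E\operatorname{sgn}(Y_0Y_t)=\tfrac2\pi\arcsin e^{-t}.$$

Integrating over $t$ gives $(1,G1)=\log2$. It follows that $(1,G(y^2))=\frac12+\log2$ and $(y^2,G(y^2))=2+\log2$. Now (6) gives $V=32+16\log2$. The assertion about $\mathcal R_\alpha$ is the symmetric case $p=q=1$ of Theorem 4.1 below.

With the identity clock, the quadratic variation $[\dot x^\epsilon]_1$ is observed. By (7),

$$\frac{4\big(\int_0^1(\dot x^\epsilon_t)^2dt\big)^2}{[\dot x^\epsilon]_1}=2c\Big(\frac1{cN}\int_0^{cN}Y_t^2\,dt\Big)^2.$$

Subtract $2c$ and divide by $\epsilon$. Under $P_0$, the result is asymptotically $N(0,32)$, jointly with the log-likelihood ratio, and the limiting covariance is $4\theta(h,y^2-1)=\theta\langle\eta,\xi_h\rangle$. By Le Cam's third lemma and (9), the normalized error converges to $N(0,32)$ along every bounded sequence of parameters. Finally, $32=8\sigma^4$. ∎

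Thus the exact clock contains useful information, but the permitted timing errors remove the entire advantage over the ExtQV.

## 4. Main Result

Let $\nu$ be the image of $\mathbf n$ under $z$, and regard $L^2(\nu)$ as a subspace of $L^2(\mathbf n)$. A bar denotes orthogonal projection onto this subspace. For $\phi\in L^2(\nu)$ and $y\ne0$, define

$$K\phi(y)=\langle\ell^y,\phi\rangle=\mathbb E\,\phi(H_y+H_y').$$

By (5), $K\phi$ is continuous and

$$|K\phi(y)|\le\sqrt{2|s(y)|}\,\|\phi\|. \tag{11}$$

Let $\mathcal N=\ker K$, and let $\Delta$ be the squared norm of the projection of $z^2$ onto $\mathcal N$. Integrating $K\phi$ against $\rho$ and $f\rho$ shows that $\mathcal N$ is orthogonal to $\zeta$ and $z$.

**Theorem 4.1.** *Suppose that Assumption 2.1 holds and $0\le\alpha<2$.*

1. *The ExtQV has $\mathcal R_\alpha(D)=V$, and the infimum over all families of estimators is*
$$\inf_S\mathcal R_\alpha(S)=V-\frac{\gamma^2}{\sigma^2}-\Delta.$$
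2. *$\Delta=0$ if and only if $\Phi$ is unbounded, that is, $p\ge q-1$.*
3. *$\Delta\le\frac16\mathbf n(z^4)$.*

*In particular, the ExtQV minimizes the local risk if and only if $\gamma=0$ and $\Phi$ is unbounded.*

Example 5.3 shows that the constant $1/6$ is sharp. The proof uses four lemmas. The first two construct an unfavourable clock, and the last two describe $\mathcal N$.

Fix $h\in\mathcal H$ and write $\xi=\xi_h$. Let $T_j$ be the right-continuous inverse of the local time at zero, evaluated at the integer $j$. We keep the unperturbed normalization of local time under every $P_\theta$. After the initial piece $Y|_{[0,T_0]}$, the path splits into i.i.d. blocks, of durations $\tau_j=T_j-T_{j-1}$. Let $Z_j$ record the areas of the excursions in block $j$, indexed by local time. Put

$$v=\|\zeta-\bar\zeta\|,\qquad u'=u-\theta\langle\zeta-\bar\zeta,\xi\rangle,$$

$$M_j=\sum_{i\le j}\mathbb E_0(\tau_i\mid Z_i),\qquad\Sigma_j=v^{-2}\sum_{i\le j}\operatorname{Var}_0(\tau_i\mid Z_i).$$

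If $v=0$, put $\Sigma_j=j$. As functions of the $Z_i$, neither $M_j$ nor $\Sigma_j$ depends on $(\theta,u)$.

We use Sakhanenko's inequality [15]; see also [5]. For $k\ge2$, any finite sequence of independent centered variables $X_i$ can be coupled with independent centered Gaussian variables $X_i'$ of the same variances, so that

$$\mathbb E\max_j\Big|\sum_{i\le j}(X_i-X_i')\Big|^k\le C_k\sum_i\mathbb E|X_i|^k. \tag{12}$$

**Lemma 4.2.** *Fix $\theta,u$ and $\delta>0$. Under $P_{\epsilon\theta}$, on an extension of the probability space, there is a Brownian motion $B$, independent of the $Z_i$ and of the initial piece, such that*

$$\max_{j\le2N}|T_j/c-\tilde T_j|=O_P(N^\delta),$$

*where $\tilde T_j=M_j+X_{\Sigma_j}$ and $X_t=vB_t-\epsilon u't$.*

*Proof.* Let $\Xi$ be the sum of $\xi$ over one block. By (5), the time that a block spends in the support of $h$ has an exponential moment. Thus, by (10), the likelihood ratio $\Lambda_\theta$ of a block satisfies

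$$\Lambda_\theta^{\pm1}=1\pm\theta\Xi+O(\theta^2) \tag{13}$$

in every $L^k(P_0)$, $k<\infty$, as $\theta\to0$. In the same sense, Bayes' formula gives

$$\mathbb E_\theta(\tau^i\mid Z)=\mathbb E_0(\tau^i\mid Z)+\theta\operatorname{Cov}_0(\tau^i,\Xi\mid Z)+O(\theta^2),\qquad i=1,2. \tag{14}$$

Given their areas, the excursions are independent. Hence

$$\mathbb E_0\operatorname{Var}_0(\tau\mid Z)=v^2,\qquad\mathbb E_0\operatorname{Cov}_0(\tau,\Xi\mid Z)=\langle\zeta-\bar\zeta,\xi\rangle. \tag{15}$$

Let $M_j'$ and $\Sigma_j'$ be the conditional mean and variance of $(T_j-T_0)/c$ under $P_{\epsilon\theta}$, given the $Z_i$. Apply (12) conditionally, with $k\ge1/\delta$. Optimal couplings can be chosen measurably in the conditioning variable [18, Corollary 5.22]. After filling in Brownian bridges, we obtain a Brownian motion $B'$, independent of the $Z_i$ and of the initial piece, with

$$\max_{j\le2N}|T_j/c-M_j'-B'_{\Sigma_j'}|=O_P(N^\delta).$$

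Set $\lambda=\mathbb E\Sigma_1'/\mathbb E\Sigma_1=v^2+O(\epsilon)$. By (14) and (15), the two random walks

$$M_j'-M_j+\epsilon u'\Sigma_j\qquad\text{and}\qquad\Sigma_j'-\lambda\Sigma_j$$

have steps with mean $O(\epsilon^2)$ and $L_2$-norm $O(\epsilon)$. By Kolmogorov's inequality, their maxima over $j\le2N$ are $O_P(1)$ in absolute value.

If $v=0$, then $\Sigma_j'=0$, since the block laws are equivalent, and we are done. Otherwise take $B_t=B'_{\lambda t}/\sqrt\lambda$. The Brownian modulus of continuity and $\sqrt\lambda=v+O(\epsilon)$ give $B'_{\Sigma_j'}=vB_{\Sigma_j}+O_P(\sqrt{\log N})$, uniformly in $j\le2N$. ∎

**Lemma 4.3.** *For $0\le\alpha<2$, every $S$ and every $h\in\mathcal H$, with $0/0=0$,*

$$\mathcal R_\alpha(S)\ge\|\eta-\bar\eta\|^2+\frac{\langle\bar\eta,\bar\xi_h\rangle^2}{\|\bar\xi_h\|^2}.$$

*Proof.* Let $\mathcal E_\epsilon$ be the experiment in which one observes $Z_i$ and $X_t$ for $i,t\le N+N^{3/4}$. We construct a clock for which the data can be simulated from $\mathcal E_\epsilon$ without knowing $(\theta,u)$.

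Choose $0<2\delta<\min(1-\alpha/2,1/2)$ and put $b=\lfloor N^{2\delta}\rfloor$. Then $b/N=o(\epsilon^\alpha)$ and $\epsilon b\to0$. Let $j(t)=\min\{j:\tilde T_j\ge t\}$. The block durations have all moments, so Lemma 4.2 gives

$$\sup_{0<t\le N}|T_{j(t)}-ct|=O_P(N^\delta)=o_P(b). \tag{16}$$

*Step 1: the endpoint.* Let $J$ be $j(N)$ plus an independent uniform element of $\{1,\dots,b\}$. Let $\omega$ be an independent incomplete block, with law

$$\mathbb E_0\int_0^{\tau_1}\mathbf 1\big\{(Y_{T_0+t'})_{t'\le t}\in\cdot\,\big\}\,dt. \tag{17}$$

This is a probability measure because $\mathbb E_0\tau_1=1$. Let $Y^*$ be $Y|_{[0,T_J]}$ followed by $\omega$, and let $t^*$ be its lifetime.

We claim that, up to $o(1)$ in total variation, $Y^*$ has the law of $Y$ stopped at an independent uniform time in $[cN,cN+b]$. Put $j'=\min\{j:T_j\ge cN\}$. Lemma 4.2 and the elementary renewal bound give $|j(N)-j'|=O_P(N^\delta)=o_P(b)$. Replacing $j(N)$ by $j'$ therefore costs $o(1)$. By (13), so does replacing $\mathbb E_0$ by $\mathbb E_{\epsilon\theta}$ in (17). Since $j'$ is a stopping time for the blocks, the resulting measure is

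$$\frac1b\,\mathbb E_{\epsilon\theta}\int_{T_{j'+1}}^{T_{j'+b+1}}\mathbf 1\{Y|_{[0,t]}\in\cdot\,\}\,dt.$$

The limits of integration differ from $cN$ and $cN+b$ by $o(b)$ in $L_1$. This proves the claim.

*Step 2: the clock.* Put $x_t^*=\epsilon\int_0^{t^*t}f(Y^*_{t'})\,dt'$ and $L=\lfloor N/b\rfloor$. Set

$$\kappa(0)=0,\qquad\kappa(1)=1,\qquad\kappa(i/L)=T_{j(iN/L)}/t^*\quad(0<i<L).$$

Between consecutive nodes, choose $\kappa$ so that $x^*\circ\kappa$ has constant absolute speed. This is possible because the total variation of $x^*$ is continuous and strictly increasing. By (16), with probability tending to one, $\kappa$ is a homeomorphism and $\sup|\kappa(t)-t|\le Cb/N\le\epsilon^\alpha$. On the complementary event, take the identity.

A piece of $x^*$ traversed at constant speed is determined by the ordered increments of its runs. Also, $J$ and $\Sigma_J$ are $N+O_P(\sqrt N)$. Hence, with probability tending to one, $x^*\circ\kappa$ is a parameter-free function of the data in $\mathcal E_\epsilon$, of $J-j(N)$, of $\omega$ and of the initial piece. By (10) and Scheffé's lemma, drawing the initial piece under $P_0$ costs $o(1)$ in total variation.

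*Step 3: the risk.* By (7), stopping $Y$ at $t\in[cN,cN+b]$ produces the system with parameters $(\theta,u+\epsilon(t-cN))$. Its coefficient is $\sigma^2_{\theta,u}+o(\epsilon)$. Equip it with the clock drawn from the conditional law of $\kappa$ given $Y^*$, and average over $t$. By Steps 1 and 2, applying $S_\epsilon$ to the simulated path gives a randomized estimator in $\mathcal E_\epsilon$. At each fixed $(\theta,u)\in(-r,r)^2$, its truncated risk is at most the inner supremum in Definition 2.2, plus $o(1)$.

By (13), the likelihood ratio of $Z_1$ is $1+\theta\,\mathbb E_0(\Xi\mid Z_1)+O(\theta^2)$ in $L_2$, and this score has variance $\|\bar\xi\|^2$. Thus $\mathcal E_\epsilon$ is locally asymptotically normal in $(\theta,u')$, with information $I=\operatorname{diag}(\|\bar\xi\|^2,v^{-2})$. Since $\eta-\bar\eta=-\sigma^2(\zeta-\bar\zeta)$, equation (9) becomes

$$\epsilon^{-1}(\sigma^2_{\theta,u}-\sigma^2)=\theta\langle\bar\eta,\bar\xi\rangle+\sigma^2u'+o(1).$$

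For a target with gradient $d$ and a truncated quadratic loss, the Hájek–Le Cam theorem [17, Theorem 3.11.5] bounds the local minimax risk below by the expected loss of $N(0,d^{\mathsf T}I^{-1}d)$. Removing the truncation gives the lemma. If $\bar\xi=0$ or $v=0$, fix the corresponding coordinate at zero. ∎

The space $\mathcal N$ is the direct sum of its parts $\mathcal N_+$ and $\mathcal N_-$ on the two half-lines. We treat the positive part, and the same arguments apply to the negative one.

Use $s\in(0,\infty)$ as the space coordinate, and define $m(s)\,ds=f\rho\,dy$. The function $m$ is smooth, positive and integrable. Let $-A=m^{-1}\partial_s^2$ be the self-adjoint generator on $L^2(m)$ of $Y$ killed at zero and run on the clock $\int f(Y)\,dt$. Then $\mathbb P(H_s>z)=e^{-zA}1(s)$, and

$$\psi_\lambda(s):=\mathbb Ee^{-\lambda H_s}=A(\lambda+A)^{-1}1(s)$$

is the bounded solution of $\psi''=\lambda m\psi$ with $\psi(0)=1$. Let $\chi_\lambda$ be the solution with $\chi(0)=0$ and $\chi'(0)=1$. The next lemma belongs to Krein's theory [7, 8], and we include its short proof.

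**Lemma 4.4.** *The operator $A$ has simple spectrum. On $(0,\infty)$, the measure $\nu$ has density $\nu(z)=\int e^{-\lambda z}w(d\lambda)$, where $w$ is a positive measure on $(0,\infty)$ whose support is the positive spectrum of $A$.*

*Proof.* Bismut's description gives

$$\int_0^\infty(1-e^{-\lambda z})\,\nu(dz)=\lambda\int\psi_\lambda m\,ds=-\psi_\lambda'(0). \tag{18}$$

If $\varpi$ is the spectral measure of the vector $1$, the middle term is $\int\lambda t(\lambda+t)^{-1}\varpi(dt)$. Hence $w(dt)=t^2\varpi(dt)$.

It remains to see that $1$ is cyclic. Suppose that $k$ is orthogonal to every $\psi_\lambda$. Then $(\lambda+A)^{-1}k$ solves $F''=m(\lambda F-k)$ with $F(0)=0$ and $F'(0)=\int\psi_\lambda km=0$. It therefore extends to an entire function of $\lambda$, locally uniformly in $s$. By Stieltjes inversion, the spectral measure of $k$ against any compactly supported function vanishes. So $k=0$. ∎

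Let $U_r\phi(z)=\phi(z-r)\mathbf 1_{\{z>r\}}$ and $\hat\phi(\lambda)=\int_0^\infty e^{-\lambda z}\phi(z)\,dz$. Since $\nu(z)$ decreases, $(U_r)$ is a strongly continuous contraction semigroup on $L^2(\nu)$.

**Lemma 4.5.** *If $\phi\in\mathcal N_+$ and $r>0$, then $U_r\phi\in\mathcal N_+$ and $\int U_r\phi\,d\nu=0$. Moreover, $\hat\phi=\hat\phi'=0$ $w$-almost everywhere.*

*Proof.* We use twice that the functions $1-e^{-\lambda z}$, $\lambda>0$, are total in $L^2(\nu)$. Indeed, if $\phi$ is orthogonal to them, differentiation shows that the finite signed measure $z\phi\,\nu$ has zero Laplace transform.

*Step 1: invariance under shifts.* Fix $\mu>0$. Put $R_\mu=\int_0^\infty e^{-\mu r}U_r\,dr$ and $\mathcal J=4m\partial_s+2m'$. Any product $F$ of two solutions of $\psi''=\lambda m\psi$ satisfies the classical equation $F'''=\lambda\mathcal JF$. By (4),

$$K(e^{-\lambda z})=\psi_\lambda^2,\qquad KR_\mu(e^{-\lambda z})=\frac{\psi_\lambda^2-\psi_\mu^2}{\mu-\lambda}\qquad(0\le\lambda\ne\mu).$$

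Consequently,

$$(KR_\mu\phi)'''=\mathcal J(\mu KR_\mu\phi-K\phi)$$

for $\phi=1-e^{-\lambda z}$. By density and (11), this holds in distributions for every $\phi\in L^2(\nu)$.

If $K\phi=0$, it follows that

$$KR_\mu\phi=c_1\psi_\mu^2+c_2\psi_\mu\chi_\mu+c_3\chi_\mu^2.$$

The left side is $O(\sqrt s)$ by (11). Letting $s\to0$ gives $c_1=0$.

To treat $s\to\infty$, put $Q(s)=\int_s^\infty m=d\Phi/ds$. This function decreases and $\int Q^2ds\le\sigma^2/2$, so $Q(s)=o(s^{-1/2})$. Since $\psi_\mu$ decreases and $\chi_\mu$ is increasing and convex,

$$-\frac{\psi_\mu'(s)}{\psi_\mu(s)}\le\mu Q(s),\qquad\frac{\chi_\mu'(s)}{\chi_\mu(s)}\le\frac2s+\mu\big(Q(s/2)-Q(s)\big).$$

The Wronskian equals one, so adding these inequalities gives

$$\frac1{\psi_\mu\chi_\mu}\le\frac2s+\mu Q(s/2)=o(s^{-1/2}).$$

Also $\chi_\mu/\psi_\mu\ge s$. The bound $O(\sqrt s)$ therefore forces $c_2=c_3=0$. Thus $KR_\mu\phi=0$ for every $\mu$, and uniqueness of Laplace transforms gives $KU_r\phi=0$.

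*Step 2: the integral.* By (5), $\mathbf n((\ell^s)^2z)\le6Q(0)s^2$. Hence the functions $(1-e^{-z})\overline{\ell^s}/s$ are bounded in $L^2(\nu)$. By (4) and (18), their inner products with $1-e^{-\lambda z}$ satisfy

$$\frac{1-\psi_1^2-\psi_\lambda^2+\psi_{1+\lambda}^2}{s}\longrightarrow2\int(1-e^{-z})(1-e^{-\lambda z})\,d\nu\qquad(s\to0).$$

So they converge weakly to $2(1-e^{-z})$. Testing against $U_r\phi/(1-e^{-z})$ gives

$$2\int U_r\phi\,d\nu=\lim_{s\to0}s^{-1}KU_r\phi(s)=0.$$

*Step 3: the zeros.* Step 2 and $\langle U_r\phi,z\rangle=0$ say that, for every $r>0$,

$$\int e^{-\lambda r}\hat\phi\,dw=0,\qquad\int e^{-\lambda r}(r\hat\phi-\hat\phi')\,dw=0.$$

Fubini's theorem applies because $(1+z)U_r\phi\in L^1(\nu)$. Uniqueness of Laplace transforms completes the proof. ∎

*Proof of Theorem 4.1.*

*Part 1, lower bound.* For $\phi\in L^2(\nu)$ and $h\in C_c^\infty(\mathbb R\setminus\{0\})$,

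$$\langle\phi,\xi_h\rangle=-\frac12\int K\phi\;\partial_s^2h\,ds.$$

These numbers all vanish exactly when $K\phi$ is affine in $s$ on each half-line. By (11), this means $\phi\in\mathcal N$. By (8), $\mathcal H$ is defined by the single constraint $\langle\xi_h,z\rangle=0$. Therefore, within $L^2(\nu)$,

$$\{\bar\xi_h:h\in\mathcal H\}^\perp=\mathcal N\oplus\mathbb Rz. \tag{19}$$

Since $\zeta\perp\mathcal N$, the projection of $\bar\eta$ onto this space has squared norm $\Delta+\gamma^2/\sigma^2$. Taking the supremum over $h$ in Lemma 4.3 gives the lower bound.

*Part 1, upper bound.* Let $\phi^*=\phi+tz$, where $t\in\mathbb R$ and $\phi$ is obtained by shifting each half of an element of $\mathcal N$ away from zero. By Lemma 4.5, these functions are dense in (19), are integrable, and have $\mathbf n(\phi^*)=0$. Define

$$S_\epsilon(x)=D(x)-\epsilon^2\sum_i\phi^*(d_i/\epsilon),$$

where the $d_i$ are the increments over the runs that touch neither $0$ nor $1$. This estimator is unaffected by the clock.

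In the representation (7), under $P_0$,

$$\epsilon^{-1}(S_\epsilon-c\sigma^2)=\epsilon\sum(\eta-\phi^*)+o_P(1),$$

with the sum over the excursions contained in $[0,cN]$. The elapsed local time is $N+o_P(N)$. By Anscombe's theorem, this sum and the log-likelihood ratio in Lemma 2.4 are jointly asymptotically normal. By (19), their limiting covariance is $\theta\langle\eta,\xi_h\rangle$.

Le Cam's third lemma and (9) now show that $\epsilon^{-1}(S_\epsilon-\sigma^2_{\theta,u})$ converges to $N(0,\|\eta-\phi^*\|^2)$ along every bounded sequence of parameters. Hence $\mathcal R_\alpha(S)=\|\eta-\phi^*\|^2$. The choice $\phi^*=0$ gives $\mathcal R_\alpha(D)=V$, and the infimum over $\phi^*$ matches the lower bound.

*Part 2, the case $p\ge q-1$.* Suppose that $0\ne\phi\in\mathcal N_+$, and let $\lambda_1>0$ lie in the spectrum of $A$. By Lemma 4.4, $\nu(z)\ge Ce^{-3\lambda_1z/2}$ with $C>0$. Thus $\hat\phi$ is a nonzero element of the Hardy space $H^2$ on $\operatorname{Re}\lambda>3\lambda_1/4$. By Lemma 4.5 it vanishes on the spectrum there. The Blaschke condition [4] says that its real zeros in $[\lambda_1,\infty)$ have summable reciprocals. Since the spectrum is simple,

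$$\operatorname{tr}\big(A^{-1}\mathbf 1_{[c_0,\infty)}(A)\big)<\infty\qquad\text{for every }c_0>0. \tag{20}$$

We contradict (20) in the coordinate $y$, where $A=-\mathcal L/f$. Put $q'=\max(q,p/2)$, take $y_0$ large and set $y_{j+1}=y_j+y_j^{-q'}$. On $[y_j,y_{j+1}]$, both $f$ and $\rho$ vary by bounded factors. Rescale a fixed smooth bump to each interval and normalize it in $L^2(f\rho)$. The resulting functions $k_j$ are orthonormal. With $\Lambda_j=y_j^{2q'-p}\ge1$, they satisfy

$$\int k_j(Ak_j)f\rho=\int ak_j'^2\rho\asymp\Lambda_j,\qquad\int(Ak_j)^2f\rho\le C\Lambda_j^2.$$

By the Paley–Zygmund and Markov inequalities, the spectral measure of $k_j$ gives mass at least $c_0$ to $[c_0\Lambda_j,\Lambda_j/c_0]$, for a fixed $c_0>0$. The trace in (20) is therefore at least a constant times

$$\sum_j\Lambda_j^{-1}\asymp\int_{y_0}^\infty y^{p-q'}dy=\infty,$$

because $p-q'=\min(p-q,p/2)\ge-1$. Hence $\mathcal N_+=\{0\}$. Likewise $\mathcal N_-=\{0\}$, so $\Delta=0$.

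*Part 2, the case $p<q-1$.* The inverse of $A$ has kernel $s\wedge s'$, and its trace is $\int sm\,ds=\Phi(\infty)<\infty$ by (2). So the eigenvalues $\lambda_i$ of $A$ have summable reciprocals, and the Blaschke product

$$\Pi(\lambda)=\prod_i\frac{\lambda_i-\lambda}{\lambda_i+\lambda}$$

converges. For real $\phi_0\in C_c^\infty(0,\infty)$, define $\phi$ by

$$\hat\phi=\Pi^2\hat\phi_0. \tag{21}$$

By the Paley–Wiener theorem, $\phi$ vanishes on the negative half-line. Since $|\Pi|=1$ on the imaginary axis, $\phi$ is smooth, and it is bounded together with its derivatives. Thus $|\phi(z)|\le C(z\wedge1)$ and $\phi\in L^2(\nu)$.

The normalized eigenfunctions satisfy $|e_i(s)|\le\sqrt{\lambda_is}$. Hence the eigenfunction expansion of the density of $H_s$ converges in $L^1(r,\infty)$ for every $r>0$. By continuity of translation, this density lies in the $L^1(0,\infty)$-closed span of the $e^{-\lambda_iz}$. Its convolution square then lies in the closed span of the $e^{-\lambda_iz}$ and $ze^{-\lambda_iz}$. The bounded function $\phi$ annihilates all of these, by (21), so $K\phi=0$.

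If $\phi_0\ge0$ is not identically zero, then

$$\langle z^2,\phi\rangle=\sum_iw(\{\lambda_i\})\hat\phi''(\lambda_i)=2\sum_iw(\{\lambda_i\})\Pi'(\lambda_i)^2\hat\phi_0(\lambda_i)>0.$$

Therefore $\Delta>0$.

*Part 3.* For $\phi\in\mathcal N_+$, Lemma 4.5 and the Cauchy–Schwarz inequality give

$$\langle z^2,\phi\rangle=\iint\Big(z^2-\frac{4z}\lambda+\frac2{\lambda^2}\Big)\phi(z)e^{-\lambda z}\,dz\,w(d\lambda)\le\|\phi\|\Big(\int\frac4{\lambda^5}\,w(d\lambda)\Big)^{1/2}.$$

On the other hand, $\int_0^\infty z^4\,d\nu=24\int\lambda^{-5}w(d\lambda)$. Adding the contributions of the two half-lines completes the proof. ∎

## 5. Examples

**Example 5.1 (two models simulated in [11]).** For the Ornstein–Uhlenbeck model with $\sigma=1$ and $\epsilon=0.05$, the leading term of the mean squared error is $(8+4\log2)\epsilon^2\approx0.0269$. The value reported in [11] for $n=10^7$ is $0.0261$.

Now take $f=y^3$, $g=-y$ and $\beta=\sqrt2$. Then $\Phi=y^3/3+2y$, $\sigma^2=22$, and

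$$G(f\Phi)=\frac{y^6}{18}+\frac{11y^4}{12}+\frac{11y^2}2+11\,G1.$$

Formula (6) gives $V=81656/3+1936\log2$. With $f$ multiplied by $0.1$ and $\epsilon=0.05$, the leading term is $0.0071$, against the reported $0.0073$.

Both systems are symmetric and have unbounded $\Phi$. In both, no estimator has a smaller local risk than the ExtQV for any $0\le\alpha<2$.

**Example 5.2 (nonlinear friction).** Let $f(y)=y$, let $\beta$ be a positive constant, and let $g$ be smooth and odd with $-g(y)\asymp y^q$ as $y\to\infty$. For $0\le\alpha<2$, the ExtQV minimizes the local risk exactly when $q\le2$. It is optimal for linear and quadratic drag, and it is not optimal for cubic drag.

**Example 5.3 (a gain of a factor two).** Let $\rho_0\propto e^{-y^4/4}$ and $f(y)=\tanh y/\tanh1$. Let $b_\delta$ be a smooth even probability density supported within distance $\delta$ of $\{-1,1\}$. Put

$$\rho=\delta\rho_0+(1-\delta)b_\delta,\qquad\mathcal L=\frac{\rho_0}\rho(\partial^2-y^3\partial).$$

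For each small $\delta>0$, this symmetric system satisfies Assumption 2.1 with $p=0$ and $q=3$. We show that, for $0\le\alpha<2$,

$$\frac{\Delta}{\mathbf n(z^4)}\to\frac16,\qquad\frac{\inf_S\mathcal R_\alpha(S)}{\mathcal R_\alpha(D)}\to\frac12\qquad(\delta\to0). \tag{22}$$

The scale function does not depend on $\delta$. Set $\lambda=2/s(1)$. By (5), the mixed moments of $(z,\zeta)$ converge to those of the measure under which $\zeta=|z|$ and $z$ has density $\frac12\lambda^2e^{-\lambda|z|}$. Hence $z^2\nu(dz)$ converges weakly, and

$$\sigma^2\to2/\lambda,\qquad\mathbf n(z^4)\to24/\lambda^3,\qquad V\to8/\lambda^3.$$

The kernel $s\wedge s'$ gives $\operatorname{tr}A^{-1}\to\lambda^{-1}$ and $\operatorname{tr}A^{-2}\to\lambda^{-2}$. Thus the lowest eigenvalue tends to $\lambda$, and the sum of the reciprocals of the others tends to zero.

In (21), take $\phi_0=(\lambda+\partial)^2k$ with $k\in C_c^\infty(0,\infty)$. By dominated convergence on the imaginary axis, $\phi\to(\lambda-\partial)^2k$ uniformly, together with the first derivative. So $\phi(z)/z$ converges uniformly, and $\|\phi\|^2$ and $\langle z^2,\phi\rangle$ converge to the corresponding integrals for the limit.

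In $L^2(e^{-\lambda z}dz)$, the orthogonal complement of the functions $(\lambda-\partial)^2k$ is $\operatorname{span}\{1,z\}$. Optimizing over $k$ on both half-lines therefore gives

$$\liminf_{\delta\to0}\Delta\ge\lambda^2\int_0^\infty\Big(z^2-\frac{4z}\lambda+\frac2{\lambda^2}\Big)^2e^{-\lambda z}dz=\frac4{\lambda^3}.$$

Part 3 of Theorem 4.1 gives the matching upper bound, and (22) follows.

The estimators that improve on the ExtQV in Theorem 4.1 use $\epsilon$ and the unperturbed system. We do not construct an adaptive version of them. We also leave open the minimax constant for $\alpha\ge2$, for several zeros of $f$, and for fast processes of higher dimension.
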